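# The Cruising Speed of a Planar Convex Target Guarded by Attached Defenders

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex target translates in the plane and steers with speed at most $v_T$. Its defenders ride on its boundary with relative speed at most one. They must meet a single attacker, of speed $v_A>v_T$, at the point of contact. We ask how fast the target can travel without ever being breached. We assume that the defending team observes the attacker's velocity, and that either a defender starts at the boundary point nearest the attacker or the attacker starts far away. For $v_A-v_T<1$, the supremum of the speeds at which every route can be followed with bounded error is

$$\min\Big\{v_T,\ \tfrac12(v_A+v_T)(1-v_A+v_T)\Big\}.$$

This speed does not depend on the shape or size of the target, or on the finite number of defenders. For $v_A-v_T\ge1$, no positive speed can be sustained on every route. The strategies of both sides are explicit.

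## I. INTRODUCTION

Differential games give worst-case guarantees for the protection of an asset against a mobile adversary [1]. An asset that moves, such as a ship, also has somewhere to go. An attacker that cannot strike it may still delay it by threatening to strike. This paper determines the size of that delay when the defenders are carried by the asset.

In target-attacker-defender games, a point target maneuvers to assist a free-flying defender, and the payoff is measured at the end of one engagement [2]. Fixed regions guarded by faster free-flying defenders can be treated with Apollonius circles [3]. Travel time is the objective in [4], where an escort draws away a pursuer with limited sensing.

Perimeter-defense games confine the defenders to the boundary of the target. For stationary targets there are results on general convex shapes [5], on teams [6], and on fast attackers [7]. The related problem of escaping from a region is studied in [8].

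The closest works are those of Das and Shishika [9] and of Das, Dorothy, Bell, and Shishika [10]. There a unit-speed defender is attached to a segment that translates with constant velocity, and [10] derives the barrier and equilibrium strategies. It assumes $v_A<1-|v_T\cos\phi_T|$, where $\phi_T$ is the angle between the segment and its velocity. This assumption can be read as a speed limit on the target. A segment moving along its own axis must stay below $1-v_A$, and no speed is allowed once the attacker is faster than the defender.

We let the target steer and find the true speed limit. The target is any planar compact convex set other than a point, and it does not rotate. There is one attacker, which is faster than the target, and interception requires exact coincidence. Under the information pattern and initial conditions of Sec. II, and for $v_A-v_T<1<v_A+v_T$, our contributions are:

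(i) an attack that holds the target's mean speed along a tangent direction to at most $V^*=\frac12(v_A+v_T)(1-v_A+v_T)$, up to any prescribed tolerance, against any finite number of defenders;

(ii) a strategy with one defender that attains $V^*$ in every direction, for every such target;

(iii) a characterization of the directions in which $V^*$ is the Value, which include all directions if the target is smooth; and

(iv) a proof that $V^*$ is the threshold speed for following arbitrary routes.

We also determine the threshold for the remaining speeds with $v_A>v_T$. Along a tangent direction, a target confined to a straight track cannot attain $V^*$, so weaving is necessary.

Several tools come from earlier work. Constant-bearing motion is classical. Forcing a defender by running near the boundary, tracking a projection, and switching between overlapping regions all appear for stationary targets in [8]. The passage from directions to routes follows Blackwell's approachability argument [11]. The main new ingredients are a sharp steering inequality (Lemma 2) and an oblique projection that makes it usable on every convex target.

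## II. PROBLEM FORMULATION

Let $K\subset\mathbb R^2$ be compact and convex, with $0\in K$ and $K\neq\{0\}$. The target occupies $\mathbf x_T+K$ and the attacker is at $\mathbf x_A$. Their dynamics are

$$\dot{\mathbf x}_A=\mathbf u,\quad |\mathbf u|\le v_A,\qquad \dot{\mathbf x}_T=\mathbf v,\quad |\mathbf v|\le v_T,$$

with measurable controls. In the target frame the attacker is at $\mathbf z=\mathbf x_A-\mathbf x_T$, so $\dot{\mathbf z}=\mathbf u-\mathbf v$. There are $N_D\ge1$ defenders, with positions $\mathbf p_i\in\partial K$ in this frame and $|\dot{\mathbf p}_i|\le1$.

Let $\gamma$ be the counterclockwise arclength parametrization of $\partial K$, with period $L$. If $K$ is a segment, $\gamma$ traverses it once in each direction. Write $\Pi(\mathbf z)$ for the point of $K$ nearest to $\mathbf z$, and $d(\mathbf z)=|\mathbf z-\Pi(\mathbf z)|$. The map $\Pi$ is 1-Lipschitz. A boundary point is *regular* if it has a unique supporting line. A *tangent direction* is a unit vector parallel to the supporting line at a regular point.

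Initially $\mathbf z\notin K$. At the first time that $\mathbf z\in K$, the *miss distance* is $\min_i|\mathbf z-\mathbf p_i|$. If it is positive, the target is *breached*. Otherwise the attacker is removed and the target moves on freely.

The target and the defenders form a team. A team strategy is nonanticipative: its controls up to time $t$ depend only on the attacker's control up to time $t$. It may therefore use the current $\mathbf u$. Our attacker strategies react with a positive delay. Against any team strategy they produce a unique play, which is built one delay interval at a time.

Define

$$\sigma=v_A+v_T,\qquad \delta=v_A-v_T,\qquad R=(2\sigma+1)L,$$

$$A=\frac{\sigma-1}{2},\qquad V^*=\frac{\sigma(1-\delta)}2=v_T-A\delta. \tag{1}$$

Two assumptions are in force throughout.

**A1)** $0<v_T<v_A$.

**A2)** The initial state is *ready*: either some defender is at $\Pi(\mathbf z)$, or $d(\mathbf z)\ge R$.

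By (A1), the target cannot leave the attacker behind. Assumption (A2) excludes losses due only to a bad starting position. Its first alternative is the alignment at which the defender-win game of [10] ends. The attacker may be faster than the defenders.

The *game of degree* in a unit direction $\mathbf e$ has the payoff

$$J_{\mathbf e}=\liminf_{t\to\infty}\frac{\mathbf e\cdot\mathbf x_T(t)}t,$$

with $J_{\mathbf e}=-\infty$ after a breach. Let $V(\mathbf e)$ be the supremum over team strategies of the infimum of $J_{\mathbf e}$ over attacker controls.

The *game of kind* concerns routes. A route of speed $\lambda$ is a $\lambda$-Lipschitz path $\mathbf g:[0,\infty)\to\mathbb R^2$ with $\mathbf g(0)=\mathbf x_T(0)$. The speed $\lambda$ is *sustainable* if, for every such route, the team can prevent a breach and keep $|\mathbf x_T-\mathbf g|$ bounded. The *cruising speed* is the supremum of the sustainable speeds.

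## III. ATTACKER STRATEGY

The attacker shuttles back and forth just outside the boundary and strikes if no defender keeps up. Each run toward the rear forces the target to give up forward speed. We first analyze one run along a straight boundary.

### A. Infinite Length Target

Let $\mathbf c$ be a path with $|\dot{\mathbf c}|\le v_T$ whose current velocity is known to the attacker. Let $\mathbf d$ be a unit vector. A *run* in direction $\mathbf d$ is the control

$$\mathbf u=\dot{\mathbf c}+w\mathbf d,$$

where $w$ is the unique positive number for which $|\mathbf u|=v_A$. It moves $\mathbf x_A-\mathbf c$ along a straight line.

**Lemma 1.** Suppose a run covers relative distance $l$ in time $\tau$, while $\mathbf c$ moves by $\Delta\mathbf c$. Then

$$\frac l\sigma\le\tau\le\frac l\delta,\qquad 2\,\mathbf d\cdot\Delta\mathbf c\ge\frac{\sigma\delta\,\tau^2}{l}-l. \tag{2}$$

*Proof.* The triangle inequality gives $\delta\le w\le\sigma$, which proves the first claim. Expanding $|\dot{\mathbf c}+w\mathbf d|^2=v_A^2$ gives

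$$2\,\mathbf d\cdot\dot{\mathbf c}+w\ge \frac{v_A^2-v_T^2}{w}=\frac{\sigma\delta}{w}.$$

Integrate over the run. We have $\int w=l$, and $\int w^{-1}\ge\tau^2/l$ by the Cauchy–Schwarz inequality. ∎

### B. Bounded Convex Target

Near a regular point the boundary is almost straight, so short runs can be used on any target.

**Theorem 1 (Shuttle Attack).** Let $\sigma>1$, let $\mathbf e_x$ be a tangent direction, and let $\eta>0$. For every finite $N_D$ and every initial state, there are $r>0$ and an attacker strategy with the following properties.

(a) If $\delta\le1$, every play either ends in a breach with miss distance at least $r$, or has no contact and satisfies

$$\limsup_{t\to\infty}\frac{\mathbf e_x\cdot\mathbf x_T(t)}t\le V^*+\eta.$$

(b) If $\delta>1$, every play ends in a breach with miss distance at least $r$.

*Proof.* Use coordinates $(x,y)$ centered at the regular point, with first axis $\mathbf e_x$ and with $K\subset\{y\le0\}$. Put

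$$C=2+(\sigma+1)(1+3/\delta).$$

Take $\varepsilon>0$ with $\varepsilon(1+3v_T/\delta)\le1$ and $\beta:=2N_DC\varepsilon<1$. By regularity, there is $l>0$ such that the upper boundary of $K$ over $|x|\le2l$ is a continuous graph with values in $[-\varepsilon l,0]$.

*The shuttle.* Let $I=[0,l]\times\{\varepsilon l\}$. Join $\mathbf z(0)$ to $(0,\varepsilon l)$ by a polygonal path that avoids $K$. Choose a delay $0<h\le\varepsilon l$ such that $v_Th$ is less than the distance from $K$ to this path and to $I$. In particular, $v_Th<\varepsilon l$. Set

$$\mathbf c(t)=\mathbf x_T(\max\{t-h,0\}),\qquad \tilde{\mathbf z}=\mathbf x_A-\mathbf c.$$

Using runs, the attacker moves $\tilde{\mathbf z}$ along the path and then back and forth between the ends of $I$. Since $|\mathbf z-\tilde{\mathbf z}|\le v_Th$, this motion makes no contact.

*The strike.* Suppose that at some time during the shuttle every defender is at distance at least $C\varepsilon l$ from $\tilde{\mathbf z}$. A time $h$ after this first happens, the attacker switches to $\mathbf u=(0,-v_A)$.

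At the switch, $\mathbf z$ has height in $(0,2\varepsilon l)$. Its height then falls at rate at least $\delta$, so it would be below $-\varepsilon l$ after time $3\varepsilon l/\delta$. During that time,

$$|x|\le l+\varepsilon l(1+3v_T/\delta)\le2l.$$

Contact therefore occurs within $\varepsilon l(1+3/\delta)$ of the triggering time. Each distance $|\mathbf z-\mathbf p_i|$ was then at least $(C-1)\varepsilon l$, and it decreases at rate at most $\sigma+1$. The miss distance is thus at least $r:=\varepsilon l$.

*Duration of a run.* Suppose the strike is never triggered. Consider one run along $I$, of duration $\tau$. Its time interval is covered by the closed subsets

$$E_i=\{t:|\tilde{\mathbf z}(t)-\mathbf p_i(t)|\le C\varepsilon l\}.$$

Let $t_0$ be the start of the run. If $t_k$ is not its end, some $E_i$ contains both $t_k$ and a later time, because the cover is finite and closed. Set $t_{k+1}=\max E_i$. No index is used twice, and

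$$|\tilde{\mathbf z}(t_{k+1})-\tilde{\mathbf z}(t_k)|\le t_{k+1}-t_k+2C\varepsilon l.$$

Summing gives

$$\tau\ge(1-\beta)l. \tag{3}$$

If $\delta>1$, this contradicts (2) for small $\varepsilon$, which proves (b).

*Progress over a round trip.* Let $\delta\le1$, so that $0\le V^*<v_T$. On a run in direction $\mathbf e_x$, (1) and (2) give

$$\mathbf e_x\cdot\Delta\mathbf c-V^*\tau\le(v_T-V^*)\,l/\delta=Al.$$

On a run in direction $-\mathbf e_x$, (2) and (3) give

$$\mathbf e_x\cdot\Delta\mathbf c-V^*\tau\le l\Big[\frac{1-\sigma\delta}2-V^*+(\sigma\delta+V^*)\beta\Big]\le-Al+\sigma\beta l.$$

The sum is at most $\sigma\beta l$. A round trip lasts between $2l/\sigma$ and $2l/\delta$, and $\mathbf x_T-\mathbf c$ is bounded. The upper limit in (a) is therefore at most $V^*+\sigma^2\beta/2$. Taking $\varepsilon$ small proves (a). ∎

**Remark 1 (Weaving Is Necessary).** Let $\delta<1<\sigma$, and suppose $\mathbf v$ is always parallel to $\mathbf e_x$. Then $\mathbf u=\pm v_A\mathbf e_x$ on the two runs. Their durations satisfy $\tau_+\le l/\delta$ and $\tau_-\ge(1-\beta)l$. Over a round trip, $\mathbf c$ and $\mathbf x_A$ both advance by $v_A(\tau_+-\tau_-)$. Letting $\varepsilon\to0$ shows that such a target cannot guarantee more than

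$$V_0=v_A\frac{1-\delta}{1+\delta}=V^*-\frac{\delta(1-\delta)(\sigma-1)}{2(1+\delta)}<V^*. \tag{4}$$

At a constant velocity $\lambda\mathbf e_x$ we have $\tau_-=l/(v_A+\lambda)$, so safety requires $\lambda\le1-v_A$.

## IV. TARGET AND DEFENDER STRATEGY

Throughout this section $\delta<1<\sigma$, and a unit direction $\mathbf e$ is fixed. Only one defender is used. Define $\psi\in(0,\pi/4)$ by

$$\tan^2\psi=\Big(1-\frac1{\sigma^2}\Big)\frac{1-\delta}{1+\delta}. \tag{5}$$

Then $\cos^2\psi>(1+\delta)/2>\delta^2$, so $\cos\psi>\delta$.

### A. Infinite Length Target

Consider a straight boundary parallel to $\mathbf e$, and a unit vector $\boldsymbol\ell$ at angle $\psi$ to $\mathbf e$. Let the defender maintain $\boldsymbol\ell\cdot(\mathbf z-\mathbf p)=0$, so that it tracks an oblique projection of the attacker. It can do so exactly when $|\boldsymbol\ell\cdot\dot{\mathbf z}|\le\cos\psi$.

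The next lemma bounds what this constraint costs the target. It also covers the other vectors $\boldsymbol\ell$ that a curved boundary requires.

**Lemma 2 (Steering Inequality).** Let $\boldsymbol\ell$ be a unit vector with $|\boldsymbol\ell\cdot\mathbf e|\le\cos\psi$. For every $|\mathbf u|\le v_A$ there is $|\mathbf v|\le v_T$ such that

$$|\boldsymbol\ell\cdot(\mathbf u-\mathbf v)|\le\cos\psi, \tag{6}$$

$$\mathbf e\cdot\mathbf v-A\,\mathbf e\cdot(\mathbf u-\mathbf v)\ge V^*. \tag{7}$$

*Proof.* Put

$$\kappa=\frac{\sigma-1}{\sigma+1},\quad \rho=\sqrt{\frac{\kappa v_A}{v_T}},\quad a=\frac{\sigma(1+\delta)}{\sigma+1},\quad b=\sqrt{\kappa\,\frac{1-\delta}{1+\delta}}.$$

By (1), inequality (7) is equivalent to

$$v_T-\mathbf e\cdot\mathbf v\le\kappa\,(v_A-\mathbf e\cdot\mathbf u). \tag{8}$$

Direct substitution gives $v_T(1-\rho^2)=\sigma(1-\delta)/(\sigma+1)$, so $\rho<1$. It also gives

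$$\begin{aligned} v_A-a&=\kappa v_T, & ab^2&=\kappa v_T(1-\rho^2),\\ a\tan\psi&=(1+\delta)b, & 2v_A(1-\kappa)&=(1+\delta)(1+b^2). \end{aligned} \tag{9}$$

For $\theta\in[0,\pi/2]$ define $\theta'=\arcsin(\rho\sin\theta)$. If both players move at full speed, at angles $2\theta$ and $2\theta'$ to $\mathbf e$ respectively, then (8) is an equality.

*Step 1.* We claim that on the rectangle $\psi\le\varphi\le\pi$, $0\le\theta\le\pi/2$,

$$F(\varphi,\theta):=v_T\cos(\varphi+2\theta')-v_A\cos(\varphi+2\theta)\le\cos\psi. \tag{10}$$

Write $F=X\cos\varphi+Y\sin\varphi$. By (9),

$$X=v_T\cos2\theta'-v_A\cos2\theta=-\delta+(1+\delta)(1+b^2)\sin^2\theta,$$

$$Y=v_A\sin 2\theta-v_T\sin 2\theta'=2\sin\theta\,(v_A\cos\theta-v_T\rho\cos\theta').$$

The vector $(\kappa v_T,\ ab/\sqrt{1-\rho^2})$ has length $v_T\rho$, again by (9). The vector $(\cos\theta,\ \sqrt{1-\rho^2}\sin\theta)$ has length $\cos\theta'$. The Cauchy–Schwarz inequality gives

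$$v_T\rho\cos\theta'\ge\kappa v_T\cos\theta+ab\sin\theta.$$

Hence $Y\le2a\sin\theta\,(\cos\theta-b\sin\theta)$, and so

$$X+Y\tan\psi\le1-(1+\delta)(\cos\theta-b\sin\theta)^2\le1.$$

This proves (10) for $\varphi=\psi$. For $\varphi=\pi$ we have $F=-X\le\delta<\cos\psi$.

It remains to show that the maximum of $F$ lies on one of these two sides. Observe that

$$X^2+Y^2=\delta^2+4v_Av_T\sin^2(\theta-\theta').$$

This is positive, and it is strictly increasing in $\theta$ because $d\theta'/d\theta\le\rho<1$.

Suppose the maximum occurs with $\psi<\varphi<\pi$. Then $(X,Y)$ is a positive multiple of $(\cos\varphi,\sin\varphi)$, so $Y>0$. Since $Y<0$ at $\theta=\pi/2$, we have $\theta<\pi/2$. A small increase of $\theta$ lengthens $(X,Y)$ and keeps its polar angle in $(\psi,\pi)$. Taking that angle as $\varphi$ increases $F$, a contradiction. This proves (10).

*Step 2.* Conditions (6), (8), and $|\mathbf v|\le v_T$ are jointly convex in $(\mathbf u,\mathbf v)$. It is therefore enough to treat $|\mathbf u|=v_A$.

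If $\mathbf u$ and $\mathbf e$ lie on opposite sides of the line $\mathbb R\boldsymbol\ell$, reflect $\mathbf u$ in that line. This leaves (6) unchanged and makes (8) stronger. Now measure angles from $\boldsymbol\ell$ toward the side containing $\mathbf e$. After replacing $\boldsymbol\ell$ by $-\boldsymbol\ell$ if necessary, $\mathbf e$ has angle $\varphi\in[\psi,\pi-\psi]$, and $\mathbf u$ has angle $\varphi+2\theta\le\pi$ with $\theta\ge0$.

Let $\mathbf v$ have length $v_T$ and angle $\chi\in[\varphi,\varphi+2\theta']$. Every such $\mathbf v$ satisfies (8), because

$$v_T-\mathbf e\cdot\mathbf v\le2v_T\sin^2\theta'=2\kappa v_A\sin^2\theta=\kappa(v_A-\mathbf e\cdot\mathbf u).$$

At $\chi=\varphi$ we have $\boldsymbol\ell\cdot(\mathbf v-\mathbf u)\ge-\delta\cos\varphi>-\cos\psi$. At $\chi=\varphi+2\theta'$ we have $\boldsymbol\ell\cdot(\mathbf v-\mathbf u)\le\cos\psi$ by (10). By continuity, some $\chi$ satisfies (6). ∎

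The target can therefore maximize $\mathbf e\cdot\mathbf v$ subject to (6), and (7) follows automatically. The maximizer is the continuous *steering law*

$$\mathbf v_{\boldsymbol\ell}(\mathbf u)=\xi\,\boldsymbol\ell+\sqrt{v_T^2-\xi^2}\;\boldsymbol\ell^\perp. \tag{11}$$

Here $\boldsymbol\ell^\perp$ is the unit normal to $\boldsymbol\ell$ with $\mathbf e\cdot\boldsymbol\ell^\perp>0$. The number $\xi$ is the point of $[\boldsymbol\ell\cdot\mathbf u-\cos\psi,\ \boldsymbol\ell\cdot\mathbf u+\cos\psi]$ nearest to $v_T\,\boldsymbol\ell\cdot\mathbf e$.

### B. Bounded Convex Target

We need a projection onto $\partial K$ that uses only the vectors $\boldsymbol\ell$ allowed in Lemma 2. Its rays must avoid the directions within angle less than $\psi$ of $\pm\mathbf e^\perp$.

Measure angles from $\mathbf e$. Choose unit vectors $\mathbf m_1,\dots,\mathbf m_N$, in counterclockwise order, on the arc $[-\pi/2+\psi,\ \pi/2-\psi]$ and on the opposite arc. Include the four endpoints, and make the gaps within each arc at most $\psi$. Indices are cyclic.

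Let $Q$ be the convex hull of these vectors, and let $\mathbf n_j$ be the outward normal of its edge $[\mathbf m_j,\mathbf m_{j+1}]$. Let $\boldsymbol\ell_j$ be $\mathbf m_j$ rotated by $\pi/2$. Then:

- $|\boldsymbol\ell_j\cdot\mathbf e|\le\cos\psi$, and $Q$ contains the disk of radius $\cos\psi$ about the origin.
- Two edge normals equal $\pm\mathbf e^\perp$, and they make angle $\psi$ with the adjacent vertices. Every other edge normal makes angle at most $\psi/2$ with the adjacent vertices.

Following the outward normal once around $K$, choose $s_0\le\dots\le s_N=s_0+L$ so that $\mathbf n_j$ is an outward normal to $K$ at $\gamma(s_j)$. On $[s_{j-1},s_j]$, the outward normal lies almost everywhere between $\mathbf n_{j-1}$ and $\mathbf n_j$. Consequently,

$$\boldsymbol\ell_j\cdot\gamma'(s)\ge\cos\psi\quad\text{for a.e. }s\in[s_{j-1},s_j]. \tag{12}$$

Define the strips and wedges

$$\Sigma_j=\{\gamma(s)+y\,\mathbf m_j:\ s_{j-1}\le s\le s_j,\ y>0\},$$

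$$W_j=\{\gamma(s_j)+y\,\mathbf m:\ \mathbf m\in(\mathbf m_j,\mathbf m_{j+1}),\ y>0\},$$

where $(\mathbf m_j,\mathbf m_{j+1})$ is an open edge of $Q$. A strip may be a single ray.

These sets partition $\mathbb R^2\setminus K$. Indeed, the curves $\partial(K+yQ)$, $y>0$, partition that set. The support sets of a Minkowski sum are the sums of the support sets. So each such curve consists, in order, of the arcs $\gamma([s_{j-1},s_j])+y\mathbf m_j$ and the edges $\gamma(s_j)+y[\mathbf m_j,\mathbf m_{j+1}]$.

Set $S(\mathbf z)=s$ on $\Sigma_j$ and $S(\mathbf z)=s_j$ on $W_j$, modulo $L$. The defender's *station* is $P(\mathbf z)=\gamma(S(\mathbf z))$. It has two properties that we need.

First, $|\mathbf z-P(\mathbf z)|\le y\le d(\mathbf z)/\cos\psi$. Thus $P$ extends continuously to $\partial K$ as the identity, and a defender on station intercepts every contact.

Second, consider the open set $\Omega_j=W_{j-1}\cup\Sigma_j\cup W_j$. There $S$ is obtained by clipping $\boldsymbol\ell_j\cdot\mathbf z$ to the range of $s\mapsto\boldsymbol\ell_j\cdot\gamma(s)$ on $[s_{j-1},s_j]$, and then inverting that function. By (12), along any Lipschitz path,

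$$\Big|\frac d{dt}P(\mathbf z)\Big|\le\frac{|\boldsymbol\ell_j\cdot\dot{\mathbf z}|}{\cos\psi}\quad\text{a.e. while }\mathbf z\in\Omega_j. \tag{13}$$

The *escort law* starts with an index $j$ such that $\mathbf z\in\Omega_j$. It uses $\mathbf v=\mathbf v_{\boldsymbol\ell_j}(\mathbf u)$ until $\mathbf z$ meets a different strip. It then adopts the index of that strip and repeats.

**Lemma 3 (Escort).** The escort law is nonanticipative and well defined until contact. Under it, the station moves with speed at most one and (7) holds.

*Proof.* Between switches, $\mathbf z$ is the integral of a fixed continuous function of $\mathbf u$. The strips are disjoint and relatively closed in $\mathbb R^2\setminus K$. Switching times can therefore accumulate at a finite time only if $\mathbf z$ reaches $K$ at that time.

While index $j$ is in use, $\mathbf z\in\Omega_j$. The remaining claims follow from (13) and Lemma 2. ∎

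The defender must also be able to reach its station.

**Lemma 4 (Reaching the Station).**

(a) If $d(\mathbf z)\ge R$, a defender running counterclockwise at unit speed meets the station within time $2L$, before any contact. This holds for all controls $\mathbf u$ and $\mathbf v$.

(b) Suppose $d(\mathbf z)\le2R$. Without allowing a breach, the team can move the defender from $\Pi(\mathbf z)$ to $P(\mathbf z)$, or back, in a time $T_0$ that depends only on $L$, $v_A$, and $v_T$.

*Proof.* (a) Let $\mathbf d$ be the initial value of $\mathbf z/|\mathbf z|$, and choose $j$ with $\mathbf m_j\cdot\mathbf d\le0$. For time $2L$ we have $\mathbf d\cdot\mathbf z\ge R-2\sigma L=L$. On $K$, and on the ray $\{\gamma(s_j)+y\mathbf m_j:y>0\}$, the component along $\mathbf d$ is at most $L/2$. So $\mathbf z$ avoids both sets.

Off this ray, $S$ has a continuous real branch with values in $[s_j,s_j+L]$. The defender's parameter starts in $[s_j-L,s_j)$ and increases by $2L$, so it meets this branch.

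(b) The target uses $\mathbf v=(v_T/v_A)\mathbf u$. Then $|\dot{\mathbf z}|\le\delta$, and $d(\mathbf z)\le2R+\delta t$ after time $t$. The defender follows $P(\mathbf z_\vartheta)$, where

$$\mathbf z_\vartheta=(1-\vartheta)\Pi(\mathbf z)+\vartheta\mathbf z,\qquad |\dot\vartheta|=\frac{\cos\psi-\delta}{2R+\delta t}.$$

The integral of this rate diverges, so $\vartheta$ passes between $0$ and $1$ in a finite time $T_0$. Moreover,

$$|\dot{\mathbf z}_\vartheta|\le\delta+|\dot\vartheta|\,d(\mathbf z)\le\cos\psi.$$

Before contact, $\mathbf z_\vartheta\notin K$ for $\vartheta>0$. By (13) and the continuity of $P$, the defender's speed is at most one. At a contact, $\mathbf z_\vartheta=\mathbf z=P(\mathbf z)$, so the attacker is intercepted. ∎

These pieces give a guarantee that matches Theorem 1.

**Theorem 2 (Guaranteed Progress).** Let $\delta<1<\sigma$. There are constants $C_0$ and $T_1$, depending only on $L$, $v_A$, and $v_T$, with the following property. For every unit $\mathbf e$ and every ready state, the target and one defender can prevent a breach and ensure

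$$\mathbf e\cdot\big(\mathbf x_T(t)-\mathbf x_T(0)\big)\ge V^*t-C_0\quad\text{for all }t\ge0. \tag{14}$$

At any moment they can stop this strategy and, without a breach, return to a ready state or remove the attacker within time $T_1$.

*Proof.* The strategy has two modes.

- *Free mode.* The target uses $\mathbf v=v_T\mathbf e$ and the defender rests. When $d(\mathbf z)=R$, the team changes to escort mode.
- *Escort mode.* The target uses the escort law. The defender reaches the station by Lemma 4(a), unless it is already there, and then stays on it. When $d(\mathbf z)=2R$, the team changes to free mode.

If $d(\mathbf z(0))\ge R$, start in free mode. Otherwise the defender is at $\Pi(\mathbf z)$, and the team first applies Lemma 4(b). It then enters escort mode if $d(\mathbf z)<2R$, and free mode otherwise. Successive mode changes are at least $R/\sigma$ apart. After an interception, use $\mathbf v=v_T\mathbf e$. By Lemmas 3 and 4, there is no breach.

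Let $M=2R+L$, let $\operatorname{sat}$ denote clipping to $[-M,M]$, and put

$$\Psi=\mathbf e\cdot\mathbf x_T-A\operatorname{sat}(\mathbf e\cdot\mathbf z).$$

In escort mode $|\mathbf z|<M$, so (7) gives $\dot\Psi\ge V^*$. In free mode $\mathbf e\cdot\dot{\mathbf z}\le\delta$, so $\dot\Psi\ge v_T-A\delta=V^*$. After an interception, the target advances at rate $v_T>V^*$. Integration gives (14) with $C_0=2AM+2v_TT_0$.

To stop, first complete any maneuver of Lemma 4 that is under way. If then $d(\mathbf z)\ge R$, the state is ready. Otherwise the defender is on station, and Lemma 4(b) returns it to $\Pi(\mathbf z)$. Thus $T_1=2T_0+2L$ suffices. ∎

Let $\alpha(\mathbf e)$ be the infimum of the angles between $\mathbf e$ and the tangent directions. It vanishes for every $\mathbf e$ if all boundary points are regular. For a polygon or a segment, it vanishes exactly when $\mathbf e$ is parallel to a side.

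**Theorem 3 (Value of the Game).** Let $\delta<1<\sigma$. Under (A1) and (A2), for every finite $N_D$,

$$V(\mathbf e)\ge V^*,\qquad\text{with equality if and only if }\alpha(\mathbf e)=0.$$

When $\alpha(\mathbf e)=0$, the strategy of Theorem 2 is optimal, and the attacks of Theorem 1 are optimal to any prescribed tolerance.

*Proof.* Theorem 2 gives the inequality. If $\alpha(\mathbf e)=0$, choose a tangent direction with $|\mathbf e_x-\mathbf e|\le\eta$. Theorem 1 then gives $J_{\mathbf e}\le V^*+(1+v_T)\eta$ against every team strategy. Since $\eta$ is arbitrary, equality follows.

Now suppose $\alpha=\alpha(\mathbf e)>0$. For $1<k<\sigma$, let $\psi_k$ be the angle (5) for the speeds $v_A/k$ and $v_T/k$. Put $A_k=(\sigma/k-1)/2$. Apply Lemma 2 to these speeds and multiply all velocities by $k$. For $|\boldsymbol\ell\cdot\mathbf e|\le\cos\psi_k$, this gives steering laws with

$$|\boldsymbol\ell\cdot\dot{\mathbf z}|\le k\cos\psi_k,\qquad \mathbf e\cdot\mathbf v-A_k\,\mathbf e\cdot\dot{\mathbf z}\ge v_T-A_k\delta>V^*.$$

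Construct $Q$ with $\psi_k$ in place of $\psi$. Normals at regular points make angle at least $\alpha$ with $\pm\mathbf e^\perp$. Hence (12) and (13) hold with the smaller angle

$$\chi_k=\max\{\psi_k/2,\ \psi_k-\alpha\}.$$

As $k\downarrow1$, we have $\psi_k\to\psi$, while $\chi_k$ tends to a limit strictly below $\psi$. Fix $k>1$ with $k\cos\psi_k\le\cos\chi_k$ and $\cos\psi_k>\delta$.

The station still moves with speed at most one, and Lemma 4 holds with $\psi_k$. The proof of Theorem 2, with $A_k$ in place of $A$, gives $V(\mathbf e)\ge v_T-A_k\delta>V^*$. ∎

## V. GAME OF KIND

Theorem 2 controls progress in one direction, but it lets the attacker push the target sideways. The team can correct this drift by repeatedly aiming at its scheduled position. Since every target has a tangent direction, the resulting threshold is the same for all shapes.

**Theorem 4 (Cruising Speed).** Let $K$ be any planar compact convex set other than a point, let $N_D\ge1$ be finite, and assume (A1) and (A2).

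(a) If $v_A+v_T\le1$, then $\lambda$ is sustainable if and only if $\lambda\le v_T$.

(b) If $v_A-v_T<1<v_A+v_T$, then every $\lambda<V^*$ is sustainable and no $\lambda>V^*$ is. For $\lambda<V^*$, the error bound depends only on $L$, $v_A$, $v_T$, and $\lambda$, and the route need not be known in advance.

(c) If $v_A-v_T=1$, no positive speed is sustainable. If $v_A-v_T>1$, the attacker can force a breach.

In particular, for $v_A-v_T<1$ the cruising speed is

$$\min\Big\{v_T,\ \tfrac12(v_A+v_T)(1-v_A+v_T)\Big\}.$$

*Proof.* (a) Straight routes show that $\lambda\le v_T$ is necessary. For $\lambda\le v_T$, take $\mathbf v=\dot{\mathbf g}$. Then $|\dot{\mathbf z}|\le1$, so a defender can stay at $\Pi(\mathbf z)$. If none starts there, one reaches it by the argument of Lemma 4(a), using an outward normal ray of $K$.

The negative statements in (b) and (c) follow from Theorem 1, applied to a straight route in a tangent direction.

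It remains to treat $\lambda<V^*$ in (b). Choose $\Theta>0$ with

$$(V^*-\lambda)\Theta\ge C_0+2v_TT_1+1,$$

and put $B=2v_T(\Theta+T_1)$.

The team plays in stages, each beginning in a ready state or with the attacker removed. Let $\mathbf E=\mathbf g-\mathbf x_T$ be the error at the start of a stage. Choose a unit vector $\mathbf e$ with $\mathbf E=|\mathbf E|\,\mathbf e$. Use the strategy of Theorem 2 for time $\Theta$, and then return to a ready state. If the attacker has been removed, the stage consists of using $\mathbf v=v_T\mathbf e$ for time $\Theta$.

No breach occurs. The change $\Delta\mathbf E$ over the stage satisfies $|\Delta\mathbf E|\le B$, and (14) gives $\mathbf e\cdot\Delta\mathbf E\le-1$. Therefore

$$|\mathbf E+\Delta\mathbf E|^2\le|\mathbf E|^2-2|\mathbf E|+B^2.$$

The error does not grow over a stage that starts with $|\mathbf E|\ge B^2/2$. By induction, it is at most $B^2/2+B$ at the start of every stage. It is thus at most $B^2/2+2B$ at all times.

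Finally, (1) shows that $V^*\ge v_T$ exactly when $\sigma\le1$. This gives the displayed formula. ∎

## VI. EXAMPLES

The table compares three kinds of motion along a tangent direction, such as the axis of the segment in [10]. The middle columns are the upper bounds of Remark 1. The last column is the exact Value.

| $(v_A,v_T)$ | Constant velocity | Straight track, variable speed | Free steering |
|---|---|---|---|
| $(0.9,\ 0.6)$ | $\le0.100$ | $\le0.485$ | $0.525$ |
| $(1.5,\ 1.0)$ | always breached | $\le0.500$ | $0.625$ |
| $(2.0,\ 1.5)$ | always breached | $\le0.667$ | $0.875$ |

The second row illustrates the limiting play as $\varepsilon\to0$. Here $\sigma=2.5$, $\delta=0.5$, and the defender's line of sight to the attacker is tilted from the normal by $\psi\approx27.9^\circ$.

A forward run of length $l$ lasts $2l$, and the target advances at full speed throughout. A backward run lasts $l$, and the defender runs at full speed. During it, the target has velocity $-0.125$ along the course and about $0.992$ across it. The attacker must match this sideways motion to stay near the boundary, which leaves it less speed with which to outrun the defender.

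The mean speed of the target is $(2-0.125)/3=0.625$. The attacker is half again as fast as either opponent, yet the target keeps five eighths of its top speed.

## VII. CONCLUSIONS

We have determined how fast a nonrotating planar convex target with attached defenders can travel in the presence of one faster attacker. Under the model of Sec. II, the cruising speed depends only on the players' speeds. One defender suffices for every speed below it, and no finite team can sustain a speed above it. The same formula is the Value in every direction for smooth targets when $v_A-v_T<1<v_A+v_T$.

Two questions within this model remain open. We have not computed $V(\mathbf e)$ when $\alpha(\mathbf e)>0$, where Theorem 3 gives only $V(\mathbf e)>V^*$. We have also not decided whether every route can be followed with bounded error at exactly the speed $V^*$. Rotating or nonconvex targets, three-dimensional targets, and several attackers are further directions for study.
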